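\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fa}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Sb}{\mathsf{S}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Res}{\mathrm{Res}}

\title{The strength of analytic tableaux on clause sets:\\ bounded depth, guarded rules and unrestricted labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far tableau proofs can be shortened by a choice of signs, labels and rules. Our systems have finitely many schematic rules and the subformula property, up to finitely many templates. They prove no classically invalid inference in $\neg,\vee$, but their individual rules need have no intended meaning. We compare them on sets of clauses with at most three literals, and find three levels. If chains of related labels have bounded length, every system is polynomially simulated by $k$-DNF resolution for some $k$, even when rules delete expressions and nodes are shared. With sharing, every $k$ is attained. All these systems need $2^{\Omega(n)}$ nodes on Tseitin sets of $O(n)$ clauses. Tree tableaux with guarded, non-deleting rules, such as prefixed modal tableaux, reach exactly the strength of Frege systems. Without guards, every Cook--Reckhow proof system is polynomially simulated by some tableau system. In particular, eliminating labels can cost an exponential, whichever system of this format is the target.
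\end{abstract}

\textbf{Keywords:} elimination of labels, Frege systems, metatheory, proof complexity, resolution, tableau methods.

\section*{Introduction and overview}

Jarmużek and Goré \cite{JG} propose a common framework for propositional tableaux. Its labels may stand for worlds, values or other objects, and may be joined by arbitrary relational expressions. Among the problems they leave for such a framework are bounding the length of proofs, reducing labelled systems to unlabelled ones, and comparing different systems. We settle these three problems for finite schematic systems on the standard test of proof complexity, the refutation of sets of clauses.

The difficulty is to reason about all systems at once. Lower bounds are known for many particular calculi (see \cite{Urq,DA,APU}), and their proofs use the meaning of the rules. But a designer may add new signs, relations between subformulae, and rules that erase or rewrite a whole context. A system can be sound although these devices have no evident meaning. We know of no earlier lower bound that covers all such systems.\footnote{Translations between sequent, hypersequent, nested and labelled calculi for particular logics are surveyed in \cite{Lyon}, where passing to a poorer format is observed to be the hard direction. Closest in spirit to our argument is \cite{AO}, which shows that the strength of standard proof systems is preserved under reductions between constraint satisfaction problems.}

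Our starting point is that a schematic rule remains applicable when variables are identified. Send every variable to one of two fixed variables, according to a truth assignment. Then all formulae of a tableau for a clause set, however large, fall into one fixed finite set. Soundness on a single inference over that set supplies the missing semantics. How complicated this semantics is depends on the use of labels, and we distinguish three cases.

First, chains of related labels may have bounded length. This covers signed tableaux, set-based sequents and hypersequents, and prefixes of bounded length. If nodes may be shared, these systems together have exactly the strength of the hierarchy $\Res(k)$ of $k$-DNF resolution. In the worst case none of them improves on truth tables by more than a polynomial.

Second, chains may be unbounded, while tableaux are trees, nothing is deleted, and rules are \emph{guarded}: the old labels of a conclusion already occur together in one premiss. This is the pattern of prefixed modal tableaux \cite{Fit} and of the main example of \cite{JG}. There is a strongest such system, and it is polynomially equivalent to Frege systems.

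Third, the guards may be dropped. Then the subformula property places no limit on strength: every proof system is simulated, even without branching or deletion.

The first two results concern premisses given as a set of short clauses. We do not claim them for a single formula obtained by conjoining the clauses, or for calculi in which multiplicities of formulae matter.

Several tools are borrowed. Lemma~\ref{core} adapts the finiteness of cores of bounded tree-depth \cite{NO}. Section~\ref{sec:lower} follows the restriction method of \cite{SBI,Ale}, with a full proof. The guarded case uses the finite model property of guarded negation \cite{BCS}, Barrington's programs \cite{Bar} and the game of Pudlák and Buss \cite{PB}. The machine encoding of Section~\ref{sec:all} is related to results on the expressive power of existential rules \cite{RT,Bou}, which do not concern proof length.

Section~\ref{sec:lang} recalls the proof systems used for comparison, and Section~\ref{sec:rules} defines tableau systems. Section~\ref{sec:facts} proves the simulations and the lower bound, and collects them in Theorem~\ref{main}. Section~\ref{sec:app} gives applications.

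\section{Propositional languages and proof systems}\label{sec:lang}

A language has finitely many connectives, among them $\neg$ and $\vee$. For a finite set of formulae $X$ and a formula $A$, $\Sub(X,A)$ is the set of their subformulae. A \emph{clause} is a disjunction of one, two or three literals, not necessarily distinct. A \emph{clause set} is a finite non-empty set of clauses. We reserve a variable $q$ that occurs in no clause set.

A \emph{refutation system} \cite{CR} is a polynomial-time relation between clause sets and strings, called their refutations, such that exactly the unsatisfiable sets have refutations. One system \emph{p-simulates} another if a clause set and a refutation of it in the second can be turned in polynomial time into a refutation of it in the first.

\begin{defi}[$k$-DNF resolution, cf.\ \cite{Kra01}]
A \emph{term} is a conjunction of between $1$ and $k$ literals, and $\neg t$ is the set of complements of the literals of $t$. A line of $\Res(k)$ is a set of terms, read disjunctively. The initial lines are the given clauses and the lines $\{p,\neg p\}$. The rules are weakening and:
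\begin{itemize}
\item from $\Gamma\cup\{l_1\},\dots,\Gamma\cup\{l_r\}$, where $r\le k$, infer $\Gamma\cup\{l_1\wedge\dots\wedge l_r\}$;
\item (cut) from $\Gamma\cup\{t\}$ and $\Gamma\cup\neg t$ infer $\Gamma$.
\end{itemize}
A refutation ends with the empty line.
\end{defi}

We identify consistent terms with partial truth assignments.

A \emph{Frege system} is a finite, sound and implicationally complete Hilbert calculus for classical logic. All Frege systems p-simulate one another \cite{Rec}, so we fix one in $\neg,\vee$. Its refutations are derivations of $\neg(q\vee\neg q)$ from the clauses. By substitution we may assume that they contain no variables other than $q$ and those of the clauses.

\begin{fa}[\cite{Rec,PB}]\label{game}
From a clause set $X$ and a Frege refutation, of total length $s$, one can construct in polynomial time a binary decision tree of height $O(\log s)$ with the following properties. It asks for the truth values of formulae of nesting depth $O(\log s)$. On each path, either the answers for some formula and its immediate subformulae violate a truth table, or the answers for variables falsify a clause of $X$.
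\end{fa}

\begin{proof}
We recall the argument. By Reckhow's balancing theorem (see \cite[\S4.4]{Kra95}), after a polynomial-time transformation all lines $\varphi_1,\dots,\varphi_m$ have depth $O(\log s)$. Let $\Psi_t$ be a balanced disjunction of $\neg\varphi_1,\dots,\neg\varphi_t$. We stop whenever a truth table is violated.

Asking for the subformulae of $\varphi_m$, and then along a path up through $\Psi_m$, forces $\Psi_m$ to be true. Binary search finds $t$ such that $\Psi_t$ is true, and $t=1$ or $\Psi_{t-1}$ is false. Descend in $\Psi_t$ to a false line $\varphi_u$. If it is a clause of $X$, ask for its subformulae. Otherwise descend in $\Psi_{t-1}$ to its premisses, which must be true. Asking for the boundedly many subformulae displayed in the rule now gives a violation.
\end{proof}

\section{Rules, labels and tableaux}\label{sec:rules}

\emph{Labels} are natural numbers. A \emph{sign} has finitely many places, each reserved either for a formula or for a label. An \emph{expression} is a sign with its places filled. The signs $\T$ and $\F$ have just one place, for a formula. A \emph{substitution} sends variables to formulae and labels to labels.

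\begin{defi}[Rule]
A \emph{rule} has the form
\[
\frac{P}{D_1;K_1\mid\dots\mid D_b;K_b}\qquad(b\ge0).
\]
The \emph{numerator} $P$ and the \emph{denominators} $D_j$ are finite sets of expressions. Their variables and labels are the \emph{parameters}. A label parameter is \emph{old} if it occurs in $P$, and \emph{new} otherwise. The \emph{context relation} $K_j$ is a finite set of pairs $(e,e')$ of expressions, where every variable or label of $e'$ occurs in $e$ or is a parameter.\footnote{Context relations of this kind were introduced for sequent calculi in \cite{LA}.}

The rule is \emph{cumulative} if each $K_j$ consists of one pair $(e,e)$ for each sign, with the places of $e$ filled by distinct variables and labels that are not parameters. We then write $P\,/\,D_1\mid\dots\mid D_b$, or $P\,/\,\times$ when $b=0$. A cumulative rule is \emph{guarded} if, for each $j$, the old labels of $D_j$, if there are any, all occur in a single expression of $P$.
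\end{defi}

\begin{defi}[Analytic system]
A \emph{system} consists of finitely many signs, including $\T$ and $\F$, finitely many rules, and a finite set $\Xi$ of formulae, called \emph{templates}. The set $\Xi$ contains a variable and is closed under subformulae. By $U(X,A)$ we denote the set of formulae obtained by substituting members of $\Sub(X,A)$ for all variables of a template. A system is cumulative, or guarded, if all its rules are.
\end{defi}

Thus $U(X,A)$ is finite and closed under subformulae. An expression is \emph{over} a set $U$ if its formulae belong to $U$.

\begin{defi}[Application]
Let $N$ be a finite set of expressions over $U$. An \emph{application} of a rule to $N$ is a substitution $\sigma$ for its parameters such that $\sigma P\subseteq N$, every $\sigma D_j$ is over $U$, and the new labels are sent injectively to labels absent from $N$. Its $j$th \emph{output} is
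\[
\sigma D_j\cup\{\tau e' \mid (e,e')\in K_j,\ \tau\text{ extends }\sigma,\ \tau e\in N,\ \tau e'\text{ is over }U\}.
\]
For a cumulative rule this is $N\cup\sigma D_j$.
\end{defi}

\begin{defi}[Tableau]
A \emph{tableau over $U$} is a finite rooted directed acyclic graph. Each node carries a finite set of expressions over $U$ and an application to that set. It has one child for each denominator, carrying a subset of the corresponding output. The \emph{size} of the tableau is its number of nodes. A finite set over $U$ is \emph{$U$-closable} if some subset of it is the root of a tableau over $U$.

A \emph{tableau for $\langle X,A\rangle$} is a tableau over $U(X,A)$ whose root is contained in
\[
I(X,A)=\{\T(B)\mid B\in X\}\cup\{\F(A)\}.
\]
It is \emph{ordinary} if it is a tree, its rules are cumulative, its root is $I(X,A)$, and every child carries the whole output. A \emph{refutation} of a clause set $X$ is a tableau for $\langle X,q\rangle$.
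\end{defi}

Leaves carry applications with $b=0$, so all our tableaux are closed.

\begin{defi}[Soundness and depth]
A system is \emph{sound} if, for $X$ and $A$ built with $\neg,\vee$, a tableau for $\langle X,A\rangle$ exists only when $A$ follows classically from $X$. It is \emph{adequate} if the converse holds too.

The \emph{label graph} of a set of expressions has its labels as vertices, and joins two labels if they occur in a common expression. The set has \emph{depth at most $d$} if this graph has no simple path with more than $d$ vertices. A tableau has depth at most $d$ if each of its nodes has.
\end{defi}

\begin{ex}[Familiar formats]
Signed tableaux and set-based sequents have depth $0$. Fitting's deleting rule for the logic K has $P=\{\F(\Box x)\}$, $D_1=\{\F(x)\}$ and $K_1=\{(\T(\Box y),\T(y))\}$. Hypersequents, with one label for each component, have depth $1$. Prefixes of length at most $h$, each related to its immediate extensions, give depth at most $2h-1$.

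Ordinary tableaux correspond to those of \cite{JG} for rules given by finitely many schemata. Values, function symbols and tableau negation become parts of signs. Two guarded rules, $\F(x)\,/\,\mathsf O(i),\F'(x,i)$ and $\mathsf O(i),\T(x)\,/\,\T'(x,i)$, supply the starting label. The usual labelled rules for $\Box$, $\Diamond$, reflexivity and symmetry are guarded. So is the rule that copies a boxed formula to a successor. The transitivity rule $r(i,j),r(j,l)\,/\,r(i,l)$ is not.
\end{ex}

\begin{ex}[The system $\mathcal K$]\label{K}
The system $\mathcal K$ has the usual cumulative signed rules for $\neg$ and $\vee$, the closure rule $\T(x),\F(x)\,/\,\times$, the \emph{subformula rules}
\[
\T(x)\,/\,\Sb(x),\qquad \F(x)\,/\,\Sb(x),\qquad \Sb(\kappa(x_1,\dots,x_r))\,/\,\Sb(x_l)
\]
for each connective $\kappa$ and $1\le l\le r$, and the analytic cut $\Sb(x)\,/\,\T(x)\mid\F(x)$. It is adequate. By cutting on all variables, it refutes any unsatisfiable set of $m$ clauses in size $2^{O(m)}$.

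In $\mathcal K$, and in every system constructed below, each formula of a denominator is a subformula of a formula of the numerator, and the only template is a variable.
\end{ex}

\section{Facts on the size of tableaux}\label{sec:facts}

\begin{lem}[On substitutions]\label{subst}
Let $\theta$ be a substitution with $\theta U\subseteq U'$.
\begin{itemize}
\item[(a)] If all outputs of some application to $N$ are $U$-closable, so is $N$.
\item[(b)] Let $\sigma$ be an application to $N$ over $U$, with outputs $N_j$. Suppose that $\theta$ sends the labels introduced by $\sigma$ injectively to labels absent from $\theta N$. Then $\theta\sigma$ is an application to $\theta N$ over $U'$, and its $j$th output includes $\theta N_j$.
\item[(c)] If $N$ is $U$-closable, then $\theta N$ is $U'$-closable.
\end{itemize}
\end{lem}

\begin{proof}
For (a), put $N$ above tableaux for the outputs. Part (b) follows from the definition, since $\tau e\in N$ implies $\theta\tau e\in\theta N$. For (c), we may assume that $N$ is the root of a tableau, and use induction on its height, for all $\theta$ at once. The labels introduced at the root do not occur in $N$. So $\theta$ can be changed on them to meet the hypothesis of (b) without changing $\theta N$. Now use (b), the induction hypothesis and (a).
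\end{proof}

Fix two variables $p_0,p_1$ other than $q$, and regard $p_0$ as false and $p_1$ as true. Let $X_0$ consist of the true clauses in these variables and the negations of the false ones. For a given sound system put
\[
U_0=U(X_0,q),\qquad I_0=I(X_0,q).
\]
From now on \emph{closable} means $U_0$-closable. Since $q$ does not follow from $X_0$,
\begin{equation}\label{open}
I_0\text{ is not closable.}
\end{equation}
This is the only use we make of the soundness of a given system.

Let $X$ be a clause set. For a set $Z$ of expressions, $\var(Z)$ is the set of variables of $X$ occurring in it. If a truth assignment $\alpha$ is defined on $\var(Z)$, then $\alpha Z$ results from replacing each such variable $p$ by $p_{\alpha(p)}$. Labels and $q$ are unchanged. A total assignment sends $U(X,q)$ into $U_0$. An expression over $U(X,q)$ contains at most $v$ variables, where $v\ge1$ depends only on the system.

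\subsection{From bounded depth to $\Res(k)$, and back}

Fix a sound system and a depth $d$.

\begin{lem}[On small closable subsets]\label{core}
There is $c\ge1$ such that every closable set of depth at most $d$ has a closable subset with at most $c$ members.
\end{lem}

\begin{proof}
Let $N$ be such a set, and take a depth-first search forest of its label graph. It has at most $d$ levels, and every edge of the graph joins a label to one of its ancestors. Hence the labels of an expression lie on one path from a root. Attach each expression that has labels to its deepest label.

Define the \emph{type} of a label recursively, starting from the leaves. It consists of the set of attached expressions, with each label replaced by its level, and the set of types of the children. As $U_0$ is finite, the number of possible types depends only on the system and $d$.

Keep one root of each type that occurs among the roots. Under each kept label, keep one child of each type that occurs among its children. Boundedly many labels are kept. Define $g$ by sending a root to the kept root of its type, and a child $i$ of $i'$ to the kept child of $g(i')$ that has the type of $i$. Then $g$ preserves levels, types and the parent relation. So it sends an expression attached to $i$ to one attached to $g(i)$. Thus $gN\subseteq N$. This subset has bounded size, and it is closable by Lemma~\ref{subst}(c).
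\end{proof}

Put $k=vc$. For a node $N$ of a refutation of $X$, let $\Delta(N)$ be the set of non-empty assignments $t$ to at most $k$ variables of $X$ with the following property: for some $Z\subseteq N$ with $|Z|\le c$ and $\var(Z)\subseteq\dom\,t$, the set $tZ$ is closable.

\begin{lem}[On local steps]\label{local}
There is a constant $k'$ such that in every refutation of depth at most $d$ of a clause set $X$:
\begin{itemize}
\item[(a)] if $N$ is the root, every member of $\Delta(N)$ falsifies a clause of $X$;
\item[(b)] if $N$ has children $N_1,\dots,N_b$, where $b\ge0$, and $t_j\in\Delta(N_j)$ for each $j$, then there is a set $Y\supseteq\bigcup_j\dom\,t_j$ of at most $k'$ variables such that every assignment to $Y$ extending all $t_j$ extends a member of $\Delta(N)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $Z$ witness $t\in\Delta(N)$. If $t$ falsified no clause, then $tZ\subseteq I_0$, contrary to (\ref{open}).

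(b) Let $\sigma$ be the application at $N$, and let $Z_j$ witness $t_j\in\Delta(N_j)$. Each member of $Z_j\setminus\sigma D_j$ arises through $K_j$ from some expression of $N$; choose one. Let $Z\subseteq N$ consist of $\sigma P$ and the chosen expressions. Then $Z$ has bounded size, and $\sigma$ is an application to $Z$ whose $j$th output includes $Z_j$. Let $Y$ consist of $\var(Z)$, all the sets $\dom\,t_j$, and one arbitrary variable of $X$.

Suppose that an assignment $\lambda$ to $Y$ extends all $t_j$, and extend it to a total assignment $\alpha$. By Lemma~\ref{subst}(b), $\alpha\sigma$ is an application to $\alpha Z=\lambda Z$ whose outputs include the closable sets $t_jZ_j$. So $\lambda Z$ is closable. Its depth is at most $d$. By Lemma~\ref{core}, $\lambda Z'$ is closable for some $Z'\subseteq Z$ with $|Z'|\le c$. Restrict $\lambda$ to $\var(Z')$, or to a single variable if this set is empty. The result belongs to $\Delta(N)$.
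\end{proof}

\begin{lem}[On simulation by $\Res(k)$]\label{tores}
$\Res(k)$ p-simulates the refutations of depth at most $d$.
\end{lem}

\begin{proof}
Up to renaming labels, there are finitely many sets of at most $c$ expressions over $U_0$. With a fixed table of the closable ones, $\Delta(N)$ is computable in polynomial time. We use two properties of $\Res(k)$.

(i) A tautological line in at most $k'$ variables has a derivation of bounded length. Indeed, each assignment to its variables satisfies one of its terms $t$. Derive $\neg t\cup\{t\}$ from initial lines, weaken, and combine the assignments by cuts on the variables.

(ii) From a line $\Delta$ and the lines $\Gamma\cup\neg t$ for $t\in\Delta$, one derives $\Gamma$ by $O(|\Delta|+1)$ weakenings and cuts.

We derive $\Delta(N)$ for every node, starting from the leaves. By Lemma~\ref{local}(b), (i) and weakening, we obtain
\[
\neg t_1\cup\dots\cup\neg t_b\cup\Delta(N)
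\]
for each choice of $t_j\in\Delta(N_j)$. There are polynomially many choices, since $b$ is bounded. Applying (ii) with $\Delta(N_b),\dots,\Delta(N_1)$ in turn gives $\Delta(N)$. At the root, Lemma~\ref{local}(a) makes each $\neg t$ a weakening of a clause. So (ii) gives the empty line.
\end{proof}

\begin{lem}[On simulation of $\Res(k)$]\label{fromres}
For every $k$, some adequate cumulative system without labels p-simulates $\Res(k)$.
\end{lem}

\begin{proof}
For $2\le r\le k$ and $\varepsilon\in\{\T,\F\}^r$, add to $\mathcal K$ a sign $\mathsf H_\varepsilon$ and the rules
\begin{align*}
\Sb(x_1),\dots,\Sb(x_r)\ &/\ \mathsf H_\varepsilon(\vec x)\ \mid\ \varepsilon_1(x_1),\dots,\varepsilon_r(x_r),\\
\mathsf H_\varepsilon(\vec x)\ &/\ \bar\varepsilon_1(x_1)\mid\dots\mid\bar\varepsilon_r(x_r),
\end{align*}
where the bar exchanges $\T$ and $\F$. They are sound when $\mathsf H_\varepsilon(\vec x)$ is read as saying that some $\varepsilon_i(x_i)$ fails.

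Represent a line $\Gamma$ by a node containing $I(X,q)$, all $\Sb(B)$ for $B\in\Sub(X,q)$, and for each $t\in\Gamma$ the expression saying that $t$ is false. The subformula rules lead from the root to the node of the empty line. Now read the refutation backwards. A cut is an application of the first new rule, or of analytic cut if its term is a literal. A conjunction step is an application of the second. For a weakening, apply $\F(q)\,/\,\Sb(q)$ and pass to a subset. Nodes of initial lines close in boundedly many steps of $\mathcal K$.
\end{proof}

\subsection{From bounded depth to exponential size}\label{sec:lower}

For a set $S$ of vertices of a graph, $\partial S$ is the set of edges with exactly one end in $S$. Fix $0<\gamma\le1$ and an infinite family of $3$-regular graphs in which $|\partial S|\ge\gamma|S|$ whenever $S$ contains at most half the vertices (see \cite{HLW}). Let $G$ be a member with $n$ vertices. Give its vertices charges $\chi(u)\in\mathbb F_2$ with total $1$. The \emph{Tseitin set} $X_G$ has the edges as variables. For each vertex $u$ it has four clauses, saying that the values of the edges at $u$ sum to $\chi(u)$. It is unsatisfiable.

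Call a set $Q$ of edges \emph{small} if $|Q|\le\gamma n/4$. An assignment $\pi$ to a small set $Q$ is \emph{coherent} if
\[
\sum_{e\in\partial S}\pi(e)=\sum_{u\in S}\chi(u)\qquad\text{whenever }|S|\le n/2\text{ and }\partial S\subseteq Q.
\]
A coherent assignment falsifies no clause. Two assignments are \emph{compatible} if their union is a coherent assignment.

\begin{lem}[On coherent extensions]\label{coh}
If $Q\subseteq Q'$ are small, restriction is an affine surjection from the coherent assignments to $Q'$ onto the coherent assignments to $Q$.
\end{lem}

\begin{proof}
By expansion, the sets $S$ in the definition have at most $n/4$ members. They are therefore closed under symmetric difference. On them $S\mapsto\partial S$ is linear and, again by expansion, injective. So their boundaries form a subspace $C(Q)\subseteq\mathbb F_2^Q$, on which $\partial S\mapsto\sum_{u\in S}\chi(u)$ is a linear functional. The coherent assignments are its linear extensions to $\mathbb F_2^Q$. Since $C(Q')\cap\mathbb F_2^Q=C(Q)$, any of them agrees with the functional on $C(Q')$ wherever both are defined. The two thus have a common linear extension to $\mathbb F_2^{Q'}$.
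\end{proof}

Suppose that $Q\cup Y$ is small. The coherent extensions to $Q\cup Y$ of a coherent assignment to $Q$ form an affine space. Its dimension depends only on $Q$ and $Y$, and we call it the \emph{rank of $Y$ over $Q$}. A \emph{basis} is a subset of $Y\setminus Q$ on which each assignment occurs in exactly one of these extensions. Bases exist by linear algebra.

If $Q\subseteq Q'$ and $Q'\cup Y$ is small, then by Lemma~\ref{coh} all assignments to a basis over $Q'$ are also realized over $Q$. So rank cannot increase when $Q$ grows. If it stays the same, a basis over $Q'$ is a basis over $Q$. Ranks and bases for assignments refer to their domains.

\begin{lem}[On Tseitin sets]\label{lower}
For every sound system and every $d$ there is $\delta>0$ such that, for large $n$, every refutation of $X_G$ of depth at most $d$ has size greater than $2^{\delta n}$.
\end{lem}

\begin{proof}
Take $k,k'$ from Lemma~\ref{local}, and let $b_0\ge1$ bound the number of denominators of a rule. Put $\eta=\gamma/24$ and $a=(\eta/2)^k$. Put $m_k=0$ and, for $j=k,\dots,1$,
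\[
s_j=\lceil(m_j+2\delta n)/a\rceil,\qquad m_{j-1}=m_j+ks_j.
\]
Then $m_0\le C(\delta n+1)$, with $C$ depending only on $k$ and $a$. Choose $\delta>0$ so that for large $n$
\begin{equation}\label{room}
m_0+b_0(m_0+k)+k'\le\gamma n/8.
\end{equation}
This will keep all sets of edges below small. Suppose that there is a refutation with at most $2^{\delta n}$ nodes.

\smallskip
\emph{Step 1: a decision tree for each node.} Fix a node $N$. We define sets $\mathcal A_k,\dots,\mathcal A_0$ of coherent assignments. Each $\pi\in\mathcal A_j$ will assign at most $m_j$ edges, and every term of $\Delta(N)$ compatible with $\pi$ will have rank at most $j$ over $\pi$. Let $\mathcal A_k=\{\emptyset\}$.

Given $\pi\in\mathcal A_j$ with $j\ge1$, choose terms $t_1,t_2,\dots\in\Delta(N)$, each compatible with $\pi$, so that $t_i$ has rank $j$ over
\[
Q_{i-1}=\dom\,\pi\cup\dom\,t_1\cup\dots\cup\dom\,t_{i-1}.
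\]
If $s_j$ terms are chosen, stop and call $\pi$ \emph{wide}. Otherwise no further term can be chosen after some $h<s_j$ steps, and we put into $\mathcal A_{j-1}$ all coherent extensions of $\pi$ to $Q_h$. A term compatible with such an extension is compatible with $\pi$. Its rank over $Q_h$ is therefore at most $j$, and it is not $j$ because the process stopped. This gives the required property of $\mathcal A_{j-1}$. Inductively, $|\mathcal A_j|\le2^{m_j}$.

Call the wide assignments and the members of $\mathcal A_0$ \emph{terminal} for $N$. By following the construction, a coherent assignment can be extended coherently on at most $m_0$ further edges so as to contain a terminal one, provided its domain stays small.

For a wide $\pi\in\mathcal A_j$, choose a basis $Y_i$ of $t_i$ over $Q_{i-1}$. These bases are disjoint and have $j$ members each. Each is also a basis over $\pi$. Hence:
\begin{itemize}
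\item[($*$)] a coherent extension of $\pi$ that is defined on $\dom\,t_i$ and agrees with $t_i$ on $Y_i$ contains $t_i$.
\end{itemize}

\emph{Step 2: a restriction.} Put each edge into a set $R$ independently with probability $\eta$. The expected size of $R$ is $\gamma n/16$, so $|R|\le\gamma n/8$ with probability at least $1/2$. In that case let $\rho$ be a uniformly random coherent assignment to $R$. Say that $\rho$ \emph{misses} a wide $\pi$ if it is compatible with $\pi$ but contains none of the assignments $t_i|Y_i$.

Fix a wide $\pi\in\mathcal A_j$. Condition on $R$ and on compatibility with $\pi$. By Lemma~\ref{coh}, $\rho$ is then distributed as the restriction to $R$ of a uniform coherent extension of $\pi$ to $R\cup Q_{s_j}$. In that extension the values on $Y_i$ are uniform given the values on $Q_{i-1}$. So its agreements with the $t_i|Y_i$ are independent events of probability $2^{-j}$. The events $Y_i\subseteq R$ are independent too, and have probability $\eta^j$. Thus the probability that $\rho$ is defined and misses $\pi$ is at most
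\[
\mathbb E\bigl[(1-2^{-j})^{|\{i\,\mid\,Y_i\subseteq R\}|}\bigr]=(1-(\eta/2)^j)^{s_j}\le2^{-as_j}\le2^{-m_j-2\delta n}.
\]
Summing over all nodes and their wide assignments gives at most $k2^{-\delta n}$, which is less than $1/2$ for large $n$. So we can fix a coherent $\rho$ on at most $\gamma n/8$ edges that misses nothing.

\smallskip
\emph{Step 3: an endless path.} Call a node $N$ \emph{safe} if some assignment $\pi$ to at most $m_0$ edges is compatible with $\rho$ but with no member of $\Delta(N)$. By Lemma~\ref{local}(a), the root is safe, with $\pi=\emptyset$.

Suppose that $N$ is safe, with witness $\pi$, and that none of its children $N_1,\dots,N_b$ is. Start with $\lambda=\pi\cup\rho$ and treat the children in turn. For $N_l$, extend $\lambda$ coherently so that it contains an assignment $\pi_l$ terminal for $N_l$. Then $\pi_l$ is compatible with $\rho$.
\begin{itemize}
\item If $\pi_l$ is wide, then $\rho$ does not miss it. By ($*$), a coherent extension of $\lambda$ on at most $k$ more edges contains a member of $\Delta(N_l)$.
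\item If $\pi_l\in\mathcal A_0$, some $t\in\Delta(N_l)$ is compatible with it, because $N_l$ is not safe. This $t$ has rank $0$ over $\pi_l$. So a coherent extension of $\lambda$ to $\dom\,t$ contains $t$.
\end{itemize}
In either case replace $\lambda$ by that extension. In the end $\lambda$ contains a member of every $\Delta(N_l)$. Extend it coherently to the set $Y$ of Lemma~\ref{local}(b). All these extensions exist by (\ref{room}) and Lemma~\ref{coh}. The result contains both $\pi$ and a member of $\Delta(N)$, which contradicts the choice of $\pi$.

The argument includes the case $b=0$. So every safe node has a safe child, which is impossible in a finite acyclic graph.
\end{proof}

\subsection{From guarded tableaux to Frege proofs}

Fix a sound guarded system. Regard a sign whose formula places are filled from $U_0$ as a predicate of its labels. Let $\Theta$ be the finite first-order theory consisting of $I_0$ and the sentences
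\[
\forall\vec\imath\,\Bigl(\bigwedge P\rightarrow\bigvee_{j=1}^b\exists\vec l_j\bigwedge D_j\Bigr).
\]
There is one sentence for each rule and each substitution for its variables that puts $P$ and all $D_j$ over $U_0$. Here $\vec\imath$ lists the old labels, and $\vec l_j$ the new labels of $D_j$.

\begin{lem}[On a finite model]\label{model}
$\Theta$ has a finite model.
\end{lem}

\begin{proof}
By Lemma~\ref{subst}(a), every application to a non-closable set has a non-closable output. Starting from (\ref{open}), build an increasing chain of finite non-closable sets, in which every rule instance whose numerator appears is eventually applied. Its union is a model of $\Theta$.

The guarded negation fragment of first-order logic allows atoms, $\wedge$, $\vee$, $\exists$, negations of sentences, and formulae $g\wedge\neg\varphi$ where the atom $g$ contains all free variables of $\varphi$. Every satisfiable sentence of this fragment has a finite model \cite{BCS}. The displayed sentence is equivalent to
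\[
\neg\exists\vec\imath\,\Bigl(\bigwedge P\wedge\bigwedge_j\neg\exists\vec l_j\bigwedge D_j\Bigr).
\]
Since the rule is guarded, each inner negation either applies to a sentence or can be guarded by a member of $P$. Predicates without arguments may first be replaced by their truth values in the model just built. So the finite model property applies.
\end{proof}

Labels will take values in this model, and we must describe these values by short formulae. Let $W$ be the set of bit strings of some fixed length. An element of $W$, or the table of a map $W\to W$, is \emph{coded} by a tuple of formulae, one for each bit. Application and composition are given by fixed formulae. An equation between codes is the conjunction of the bitwise equivalences.

\begin{lem}[On iterated maps]\label{iter}
Given coded maps $f_1,\dots,f_m$, one can construct in polynomial time coded elements $w_0,\dots,w_m$ and Frege proofs of the equations $w_t=f_t(w_{t-1})$. The code $w_t$ depends only on $f_1,\dots,f_t$.
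\end{lem}

\begin{proof}
For $t\ge1$ divisible by $2^u$, define
\[
J(t,0)=f_t,\qquad J(t,u)=J(t,u-1)\circ J(t-2^{u-1},u-1)\quad(u\ge1).
\]
Let $w_0$ be constant. Define $w_t$ by the equation
\begin{equation}\label{dyadic}
w_t=J(t,u)(w_{t-2^u}),
\end{equation}
taking the greatest $u$ with $2^u\mid t$. Both recursions have depth $O(\log m)$, so all codes have polynomial length.

If $u\ge1$ and $2^u\mid t$, then $w_{t-2^{u-1}}$ is by definition $J(t-2^{u-1},u-1)(w_{t-2^u})$. Hence (\ref{dyadic}) for $u$ yields (\ref{dyadic}) for $u-1$, by an instance of the fixed tautology $(f\circ g)(w)=f(g(w))$. Continue down to $u=0$.
\end{proof}

\begin{lem}[On simulation by Frege]\label{tofrege}
Frege systems p-simulate the ordinary refutations of every sound guarded system.
\end{lem}

\begin{proof}
Let $\mathfrak M$ be a finite model of $\Theta$. As $\Theta$ does not use equality, we may duplicate elements and assume that the domain consists of all bit strings of some length. For each denominator $D$ of a rule fix a \emph{witness function}. Its arguments are members of $U_0$ for the variables of the rule, and elements of $\mathfrak M$ for the old labels of $D$. It returns elements for the new labels that make $D$ true, if there are any, and arbitrary elements otherwise.

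Take an ordinary refutation of $X$. A node $N$ other than the root is obtained by adding an instance $\sigma D$ of a denominator. Its \emph{block} is the list of the labels $\sigma i$, for the labels $i$ of $D$. Blocks have bounded length, so after padding their possible values form a fixed set $W$.

Suppose that $D$ has old labels. By guardedness their images lie in one expression of the parent of $N$. This expression was added at some proper ancestor $N^-$ of $N$, since the root contains no labels. So all these labels belong to the block of $N^-$. A truth assignment $\alpha$ now determines a map $f_N\colon W\to W$. Given values for the block of $N^-$, it copies those of the old labels. It computes those of the new labels by the witness function, using the formulae $\alpha\sigma x$ for the variables $x$ of the rule. If $D$ has no old labels, $f_N$ is constant and $N^-$ is undefined. In both cases $f_N$ depends on boundedly many variables of $X$, so it is coded by formulae of bounded size.

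Apply Lemma~\ref{iter} along the chains $\dots,N^{--},N^-,N$. We obtain a code $w_N$ for each non-root node, with a proof of $w_N=f_N(w_{N^-})$, or of $w_N=f_N(w_0)$ at the start of a chain. On a given branch each label $i$ is introduced just once. Let $\val(i)$ be its component of $w_N$ at the node $N$ where this happens. By induction along the chains, Frege proves that the component of $i$ in every later block containing it equals $\val(i)$. It therefore proves, at each non-root node, that the $\val$-codes of the new labels are given by the witness function applied to those of the old labels.

For an expression $e$ on a branch, let $[e]$ be a formula saying that $\alpha e$ holds in $\mathfrak M$ when each label $i$ has the value $\val(i)$. It is a bounded Boolean combination of the variables of $e$ and the bits of these codes. Consider a node with application $\sigma$. Since $\mathfrak M\models\Theta$, the witness equations of its children imply
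\[
\bigwedge_{e\in\sigma P}[e]\ \rightarrow\ \bigvee_{j=1}^b\ \bigwedge_{e\in\sigma D_j}[e],
\]
where the $j$th disjunct uses the codes of the $j$th child. This inference is a substitution instance of one of finitely many tautologies, so it has a short Frege proof.

Starting from the leaves, we now derive $\neg\bigwedge_{e\in N}[e]$ for every node $N$. Since $\mathfrak M\models I_0$, the formula $[\F(q)]$ is true, and each clause $C$ implies $[\T(C)]$. At the root we therefore obtain a contradiction from $X$. The whole construction takes polynomial time.
\end{proof}

\subsection{From Frege proofs to guarded tableaux}

Let $\mathbb A$ be the alternating group on five points. The system $\mathcal B$ extends $\mathcal K$ by the following rules, where $a,a',g,h\in\mathbb A$:
\begin{align*}
&\F(x)\ /\ \mathsf L(i),\\
&\mathsf L(i),\Sb(x)\ /\ \mathsf E_{a,a'}(i,x,j),\mathsf L(j),\\
&\mathsf L(i)\ /\ \mathsf V_{g_1}(i)\mid\dots\mid\mathsf V_{g_{60}}(i),&&\text{where }\mathbb A=\{g_1,\dots,g_{60}\},\\
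&\mathsf E_{a,a'}(i,x,j),\mathsf V_g(i),\mathsf V_h(j),\T(x)\ /\ \times&&\text{if }h\ne ga,\\
&\mathsf E_{a,a'}(i,x,j),\mathsf V_g(i),\mathsf V_h(j),\F(x)\ /\ \times&&\text{if }h\ne ga'.
\end{align*}

\begin{lem}[On simulation of Frege]\label{fromfrege}
$\mathcal B$ is guarded and adequate. It p-simulates Frege systems by ordinary refutations in which every non-empty label graph is a path.
\end{lem}

\begin{proof}
Each denominator has at most one old label, so $\mathcal B$ is guarded. For soundness, fix a classical valuation satisfying the root. Let labels take values in $\mathbb A$, and read $\mathsf V_g(i)$ as saying that $i$ has the value $g$. Read $\mathsf E_{a,a'}(i,x,j)$ as saying that the value of $j$ is that of $i$ multiplied on the right by $a$ if $x$ is true, and by $a'$ otherwise. Let $\mathsf L$ and $\Sb$ always hold. Every application to a satisfiable set has a satisfiable output, so no tableau exists. Completeness is inherited from $\mathcal K$.

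For the simulation, let the identity of $\mathbb A$ stand for falsity and every other element for truth. Fix $g_*\ne1$. Every function $\mathbb A^r\to\mathbb A$ is a product of constants and occurrences of its arguments, because $\mathbb A$ is a finite non-abelian simple group \cite{MR}. Choose such products $u_\neg(y)$ and $u_\vee(y,z)$ that compute negation and disjunction under our convention.

A \emph{letter} is a triple $(p,a,a')$ with $p$ a variable, and a constant $a$ is identified with the letter $(q,a,a)$. Define words by
\[
\omega_p=(p,g_*,1),\qquad \omega_{\neg\varphi}=u_\neg(\omega_\varphi),\qquad \omega_{\varphi\vee\psi}=u_\vee(\omega_\varphi,\omega_\psi).
\]
Take the decision tree of Fact~\ref{game}. It asks for polynomially many formulae $\varphi$, and each $\omega_\varphi$ has polynomial length. Using the subformula rules and the first two new rules, build one path of labels that spells all these words in succession. Thus each $\varphi$ has a \emph{designated segment} spelling $\omega_\varphi$. So far there is no branching.

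To \emph{measure} a label is to apply the third rule to it, unless this has already been done on the branch. A segment whose ends have the values $g$ and $h$ has the \emph{reading} $g^{-1}h$. Readings of consecutive segments multiply.

Suppose that two segments spell the same word of length $m$ but have different readings. Then the branch can be closed within $O(1+\log m)$ further steps. Indeed, measure corresponding midpoints. The first halves or the second halves have different readings, and we continue with those. When one letter $(p,a,a')$ is left, cut on $p$. At least one of the two readings is wrong, so a closure rule applies.

Now follow the decision tree. Answer the question $\varphi$ by measuring the ends of its designated segment and taking the truth value for which the reading stands. There are two kinds of leaves.

If a truth table is violated at $\varphi$, divide its segment into the boundedly many factors of $u_\neg$ or $u_\vee$, and measure their ends. Suppose that each constant had itself as its reading, and each copy of an argument word had the reading of its designated segment. Then there would be no violation. So either a constant has a wrong reading and a closure rule applies, or two segments with the same word differ and we close as above.

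If the answers for variables falsify a clause $C$, cut on its variables. If some outcome disagrees with the corresponding answer, a closure rule applies to the designated segment of that variable. Otherwise $\T(C)$ closes by the rules of $\mathcal K$.

After the path is built, every branch has $O(\log s)$ steps, each with at most $60$ outputs. So the tableau has polynomial size, and it is constructed in polynomial time.
\end{proof}

\subsection{From arbitrary proofs to tableaux}\label{sec:all}

The last simulation holds for any structural logic and arbitrary formulae.

\begin{lem}[On unguarded rules]\label{all}
Let $\vdash$ be a relation between finite sets of formulae and formulae that is closed under substitution and under adding premisses. Let $\Pi$ be a polynomial-time notion of proof in which only pairs with $X\vdash A$ are provable. There is a cumulative system without branching rules such that:
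\begin{itemize}
\item[(a)] if $\langle X,A\rangle$ has a tableau, then $X\vdash A$;
\item[(b)] a pair and its $\Pi$-proof can be turned in polynomial time into an ordinary tableau for that pair.
\end{itemize}
After unused expressions are discarded from the tableau in (b), every non-empty label graph is a path.
\end{lem}

\begin{proof}
We use a nondeterministic machine with two stacks and two registers $x,y$. A register holds a member of $\Sub(X,A)$. A stack cell holds such a formula and a symbol from a finite alphabet. The machine starts with empty stacks and any one subformula in both registers.

Write $\Q_s(i,j,x,y)$ for the configuration with state $s$ and stacks $i,j$. Write $\mathsf C_a(i,z,i')$ to say that the stack $i$ is the stack $i'$ with $(a,z)$ on top. The possible instructions leading from a state $s$ to a state $t$ are described by the following rules:
\[
\begin{array}{ll}
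\text{push}&\Q_s(i,j,x,y)\ /\ \mathsf C_a(i',x,i),\Q_t(i',j,x,y)\\
\text{pop}&\Q_s(i,j,x,y),\mathsf C_a(i,z,i')\ /\ \Q_t(i',j,z,y)\\
\text{swap}&\Q_s(i,j,x,y)\ /\ \Q_t(j,i,x,y)\\
\text{copy}&\Q_s(i,j,x,y)\ /\ \Q_t(i,j,x,x)\\
\text{guess}&\Q_s(i,j,x,y),\Sb(z)\ /\ \Q_t(i,j,z,y)\\
\text{test sign}&\Q_s(i,j,x,y),\varepsilon(x)\ /\ \Q_t(i,j,x,y)\qquad(\varepsilon\in\{\T,\F\})\\
\text{test connective}&\Q_s(i,j,\kappa(\vec z),y)\ /\ \Q_t(i,j,\kappa(\vec z),y)\\
\text{test argument}&\Q_s(i,j,\kappa(\vec z),z_l)\ /\ \Q_t(i,j,\kappa(\vec z),z_l).
\end{array}
\]
The system of a machine consists of the rules of its instructions, the subformula rules, and
\[
\Sb(x)\ /\ \Q_{\mathrm{start}}(i,j,x,x),\qquad \Q_{\mathrm{accept}}(i,j,x,y)\ /\ \times.
\]

Along any path of a tableau we can interpret labels as stacks, so that all $\mathsf C$-expressions are true and all $\Q$-expressions are reachable configurations. Only the starting rule and pushes introduce labels, and they determine the required stacks. Hence a tableau exists only if the machine accepts. Conversely, an accepting run of length $m$ gives an ordinary tableau of size $O(m+|\Sub(X,A)|)$. Among the expressions with labels, the run needs only the current $\Q$-expression and the $\mathsf C$-expressions of its two stacks. Their label graph is a path.

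Two stacks simulate a Turing tape whose cells also carry formulae. Our machine guesses a pair $\langle X',A'\rangle$ and a $\Pi$-proof of it, as strings of symbols, and checks the proof. It lists the subformulae $G_1,\dots,G_r$ of this pair and stores guessed formulae $B_1,\dots,B_r$ in $r$ marked cells. It then uses the tests to verify that:
\begin{itemize}
\item $B_h=\kappa(B_{h_1},\dots,B_{h_l})$ whenever $G_h=\kappa(G_{h_1},\dots,G_{h_l})$;
\item $B_h\in X$ whenever $G_h\in X'$, and $B_h=A$ when $G_h=A'$.
\end{itemize}
To compare two cells it copies one formula into $y$ and walks to the other. If all checks succeed, it accepts.

In an accepting run, $G_h\mapsto B_h$ is induced by a substitution sending $X'$ into $X$ and $A'$ to $A$. Since $X'\vdash A'$, we get $X\vdash A$, which proves (a). Given a proof of $\langle X,A\rangle$, the machine can guess that pair, that proof and $B_h=G_h$. This run is constructible in polynomial time, which proves (b).
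\end{proof}

\subsection{Metatheorem on the strength of analytic tableaux}

\begin{theo}[Strength of analytic tableaux]\label{main}
For finite schematic analytic systems, as defined in Section~\ref{sec:rules}, and refutations of sets of clauses with at most three literals, the following hold.
\begin{enumerate}
\item \emph{Bounded depth.} For every sound system and every $d$, the refutations of depth at most $d$ are p-simulated by some $\Res(k)$, and have size $2^{\Omega(n)}$ on the Tseitin sets $X_G$. Deleting rules and shared nodes are allowed. Conversely, every $\Res(k)$ is p-simulated, with shared nodes, by an adequate system without labels.
\item \emph{Guarded rules.} The ordinary refutations of every sound guarded system are p-simulated by Frege systems. Conversely, those of the adequate guarded system $\mathcal B$ p-simulate Frege systems.
\item \emph{Unrestricted labels.} Every refutation system is p-simulated by the ordinary refutations of some adequate cumulative system without branching rules.
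\end{enumerate}
\end{theo}

\begin{proof}
Part 1 is Lemmas~\ref{tores}, \ref{lower} and~\ref{fromres}. Part 2 is Lemmas~\ref{tofrege} and~\ref{fromfrege}. For part 3, apply Lemma~\ref{all} to classical consequence. As $\Pi$-proofs take the given refutations, for pairs $\langle X,q\rangle$, together with truth tables for all valid pairs.
\end{proof}

\section{Applications of the metatheorem}\label{sec:app}

We return to the reduction of labelled systems to unlabelled ones.

\begin{coro}[On eliminating labels]
The sets $X_G$ have ordinary refutations of polynomial size in $\mathcal B$, with labels arranged in one path. In every sound system, their refutations without labels, or of any fixed depth, have size $2^{\Omega(n)}$.
\end{coro}

\begin{proof}
The sets $X_G$ have Frege refutations of polynomial length \cite{Urq}. Apply Lemmas~\ref{fromfrege} and~\ref{lower}.
\end{proof}

By Example~\ref{K}, the lower bound is optimal up to the constant in the exponent. The hypothesis of bounded depth cannot be weakened to any other subgraph-closed condition on label graphs. If such a class omits a path, part 1 of Theorem~\ref{main} applies to all tableaux whose nodes have their label graphs in the class. If it contains all paths, such tableaux can p-simulate any refutation system, by the last clause of Lemma~\ref{all}.

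\begin{ex}[Non-classical logics]
The lower bound applies to every system that is sound for a logic whose $\neg,\vee$-inferences are classically valid. In many such logics $q$ does follow from $X_G$. For consistent normal modal logics this is immediate, and for intuitionistic logic it follows from Glivenko's theorem. It also holds in the Łukasiewicz logics, with $\vee$ as maximum and $1$ designated, and in the three-valued bi-modal logic of \cite{JG}. There, if every clause had the value $1$, each would contain a literal of value $1$, and rounding would give a classical solution. So for none of these logics can a choice of signs and schematic rules make all analytic tableaux both short and of bounded depth.
\end{ex}

At the two higher levels, questions about the design of tableau systems turn out to be equivalent to central questions of proof complexity.

\begin{coro}[On comparing formats]
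For ordinary refutations of clause sets:
\begin{itemize}
\item[(a)] some sound guarded system refutes every unsatisfiable set in polynomial size iff Frege systems do;
\item[(b)] some sound cumulative system does so iff $\mathrm{NP}=\mathrm{coNP}$;
\item[(c)] every sound cumulative system is p-simulated by a sound guarded one iff Frege systems p-simulate every refutation system.
\end{itemize}
\end{coro}

\begin{proof}
After renaming labels, an ordinary refutation can be written down and checked in time polynomial in its size and the length of the clause set. So a sound cumulative system, with truth tables added if it is incomplete, is a refutation system. Part (a) follows from part 2 of Theorem~\ref{main}. Part (b) follows from part 3, since a polynomially bounded refutation system exists iff $\mathrm{NP}=\mathrm{coNP}$ \cite{CR}. Part (c) follows from parts 2 and 3 together.
\end{proof}

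Two questions remain open. The constant in Lemma~\ref{core} grows very quickly with $d$, and we do not know the true trade-off between size and depth when the depth grows with the input. Our argument also depends on the premisses collapsing into a fixed finite set. We do not know whether a sound system without labels can have polynomial-size tableaux for all tautologies, each presented as a single formula.

\end{document}
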